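# Causal Effect Identification and Inference with an Arbitrarily Endogenous Binary Exposure and a Positive-Definite Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that identify a causal effect without auxiliary variables usually restrict how the exposure depends on the error term. We show that a binary exposure in an additive structural equation needs no such restriction if the marginal characteristic function of the error is positive, as it is for normal, logistic, Laplace and Student errors. The error distribution is otherwise unknown, and neither overlap nor light tails are required. The result extends to a linear effect of an integer-valued exposure with a finite non-integer mean and, up to recoding, to no other linear family of integrable structural functions with an intercept. It implies that a randomized binary instrument with an unknown additive direct effect identifies the effect of a binary exposure, provided it shifts but does not determine the exposure and the characteristic function of the error has no real zeros.

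We construct a confidence set with finite-sample coverage under every dependence structure. For a binary exposure with normal, logistic or Student errors, its worst-case accuracy is logarithmic and of optimal order. At each fixed distribution it shrinks polynomially if the exposure probability is not one half. If the exposure probability varies with the magnitude of the error, it shrinks at the rate $n^{-1/2}$, and we give an asymptotically normal estimator.

## 1 Introduction

An exposure is endogenous when it depends on the error term of the structural equation, as happens under unmeasured confounding or self-selection. The standard remedies are instrumental variables (Newey and Powell, 2003) and negative controls (Miao et al., 2018), whose validity is often hard to defend. Without them, identification usually comes from a model for the dependence. Examples include joint normality (Heckman, 1978), a Gaussian copula (Park and Gupta, 2012), covariance restrictions (Lewbel, 2012), and conditions on the propagation of extreme values (Bodik and Thams, 2026).

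Wang and Miao (2024) showed that the shape of the error distribution can replace much of this modelling. They identify the effect from extreme conditional quantiles when the error $\epsilon$ has a light tail and the density ratio $p_{\epsilon\mid X}/p_\epsilon$ is bounded away from zero and infinity. The second assumption still restricts the endogeneity. With a normal error, it fails under probit, logistic and threshold selection. Even when it holds, the bias of an extreme quantile contrast can decay only logarithmically, and their asymptotic normality theorem assumes this bias to be negligible. This leaves two questions. Can a nonparametric assumption on the marginal error distribution alone identify the effect? Can it support valid inference at the usual rate?

This paper answers the first question affirmatively for a binary exposure. It suffices that the error have a positive characteristic function. Our key observation is that misjudging the effect by $t$ changes every residual by a multiple of $t$. The residual distribution modulo $t$ is therefore unchanged, whoever was exposed, while its centre moves by a fraction of $t$. These two facts are incompatible with the assumption on the error. Section 2 develops this argument and determines all linear families of structural functions for which its conclusion holds. It also gives applications to panel data without parallel trends and to instruments without the exclusion restriction. In both, the original errors may be skewed, provided their characteristic functions have no real zeros.

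Section 3 addresses the second question. We give a confidence set whose coverage holds in finite samples under arbitrary dependence, together with upper and lower bounds on worst-case accuracy. The parametric rate is attained whenever the exposure probability varies with $|\epsilon|$. For continuous or multivariate exposures, with a finite-dimensional structural function and an error of full support, we obtain identification and the parametric rate for almost every dependence structure. Proofs are in the Appendix.

## 2 Identification with a Positive-Definite Error

Let the outcome $Y$ and the exposure $X\in\mathbb R^d$ satisfy

$$Y=f_0(X)+\epsilon. \tag{1}$$

The causal effect of level $x$ relative to $x_0$ is $f_0(x)-f_0(x_0)$. Write $\psi(\omega)=E(e^{i\omega\epsilon})$. Throughout, "symmetric" means symmetric about zero, and $c,C$ denote positive constants that may vary. Our two assumptions place no restriction on the dependence between $X$ and $\epsilon$.

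**Assumption 1 (Positive definiteness).** $\psi(\omega)$ is real and strictly positive for every $\omega\in\mathbb R$.

**Assumption 2.** $X$ is integer-valued, $E|X|<\infty$, $E(X)\notin\mathbb Z$, and $f_0(x)=\mu_0+\theta_0x$.

Assumption 1 says that $\epsilon$ is symmetric and $\psi$ has no real zeros. It holds for every scale mixture of centred normal distributions and every symmetric infinitely divisible distribution. The class is closed under mixtures and independent sums, and no moment needs to exist. Assumption 2 holds automatically for every nondegenerate binary exposure.

**Example 1 (Unmeasured confounding and self-selection).** Let $\epsilon=\sum_{j=1}^J\gamma_jU_j+e$, where $U_1,\dots,U_J,e$ are independent and each has a positive characteristic function. A nondegenerate binary $X$ may depend on these variables in any way. This includes $X=1\{\epsilon>0\}$, under which the errors of the two groups do not overlap.

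**Example 2 (Panel data without parallel trends).** Let $Y_1=U+\lambda_1+e_1$ and $Y_2=U+\lambda_2+\theta_0X+e_2$, with $X$ binary and nondegenerate. Given $U$, suppose $e_1,e_2$ are i.i.d. with a characteristic function that has no real zeros. Gamma, Gumbel and log-normal shocks qualify. Then $Y_2-Y_1$ follows (1) with
$$\psi(\omega)=E\,|E(e^{i\omega e_1}\mid U)|^2>0.$$
Selection may depend arbitrarily on $(U,e_1,e_2)$, which in general violates parallel trends (Ghanem et al., 2022).

**Example 3 (An instrument without the exclusion restriction).** Let $Z$ and $X$ be binary and $Y=g(Z)+\theta_0X+e$, with $g$ unknown. Suppose $e$ is independent of $Z$, its characteristic function has no real zeros, and
$$0<|P(X=1\mid Z=1)-P(X=1\mid Z=0)|<1.$$
Draw $(X',Y')$ from the group $Z=1$ and, independently, $(X'',Y'')$ from the group $Z=0$. Then
$$Y'-Y''=\{g(1)-g(0)\}+\theta_0(X'-X'')+(e'-e'')$$
satisfies both assumptions, with $\psi(\omega)=|E(e^{i\omega e})|^2$.

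The following proposition describes any competing explanation of the data.

**Proposition 1.** *Suppose $X$ is integer-valued and integrable, $f_0(x)=\mu_0+\theta_0x$, and $\epsilon$ is symmetric. Let $R=Y-\mu-\theta X$ and $t=\theta_0-\theta$. If $R$ is symmetric, then $\mu=\mu_0+tE(X)$. If also $t\ne0$, then for every integer $k$,*
$$E(e^{2\pi ikR/t})=\psi(2\pi k/t)\,e^{-2\pi ikE(X)}. \tag{2}$$

The right side of (2) involves only the two marginal distributions. Under Assumptions 1 and 2 it is not a nonnegative real number when $k=1$. This gives our main result.

**Theorem 1.** *Under model (1) and Assumptions 1 and 2, and for any dependence between $X$ and $\epsilon$, $(\mu_0,\theta_0)$ is the only pair $(\mu,\theta)$ for which $Y-\mu-\theta X$ has a nonnegative characteristic function. If $2E(X)\notin\mathbb Z$, it is also the only pair for which $Y-\mu-\theta X$ is symmetric.*

To picture the argument, take a binary exposure and wrap the real line around a circle of circumference $|t|$. Using the wrong slope moves every exposed unit by one full turn, so the distribution on the circle stays where it was. Recentring the residual then rotates the circle by the fraction $P(X=1)$ of a turn. Under Assumption 1, a correctly centred error has a nonzero circular mean in the direction of angle zero. The rotation moves it away from that direction.

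In Example 3, Theorem 1 identifies both $\theta_0$ and the direct effect $g(1)-g(0)$, with no model for the first stage. Other approaches without an exclusion restriction constrain the first stage (Lewbel, 2012; Tchetgen Tchetgen et al., 2021; Tian and Zhi, 2026), or combine a linear direct effect with a nonlinear first stage (Gao and Wang, 2023).

The closest earlier work is that of Heckman and Robb (1985), and the idea of using marginal symmetry of the error is theirs. They proposed recovering the effect of a binary exposure from $E(\epsilon^3)=E(\epsilon^5)=0$. The true effect solves these equations. However, no finite list of odd moments guarantees a unique solution, even with a normal error and strong overlap.

**Proposition 2.** *Let $\epsilon\sim N(0,1)$, $q\in(0,1)$ and $J\ge1$. For every sufficiently small $t\neq0$ there is an exposure $X\sim\mathrm{Bernoulli}(q)$, with $P(X=1\mid\epsilon)$ bounded away from zero and one, such that all odd moments of $\epsilon+t(X-q)$ up to order $2J+1$ vanish.*

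Symmetry also identifies certain location mixtures (Bordes et al., 2006; Hunter et al., 2007), where the label is hidden but independent of the error. Here the label is observed and arbitrarily dependent on it. Removing an integer-valued term by exponentiation is a device familiar from ergodic theory (Petersen, 1973).

**Remark 1.** Symmetry alone does not suffice. If $\epsilon$ is uniform on $[-1/2,1/2)$ and $X=1\{\epsilon<q-1/2\}$, then $\epsilon+X-q$ has the same distribution as $\epsilon$. Such failures are special. If $\epsilon$ is symmetric and $E(X)$ is irrational, (2) shows that a second solution requires $\epsilon$ to be exactly uniform modulo $t$. The same condition governs dithered quantization (Schuchman, 1964).

**Remark 2.** If the assumptions hold conditionally on covariates $W$, Theorem 1 identifies an unrestricted conditional effect $\theta_0(W)$. Some unobserved heterogeneity is also allowed. If a binary exposure has potential outcomes $f_0(x)+\epsilon_x$, and $\epsilon_0,\epsilon_1$ have the same conditional distribution given $X$, then the realized error has the distribution of $\epsilon_0$.

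We next show that Assumption 2 marks the exact scope of the result. Fix the distribution of $X$. Let $\mathcal F$ be a linear space of integrable functions of $X$ that contains the constants and a nonconstant function, with functions equal almost surely treated as equal. Say that $\mathcal F$ is *identified under arbitrary dependence* if $f_0-f_1$ is constant whenever $Y=f_0(X)+\epsilon=f_1(X)+\epsilon'$, with $f_0,f_1\in\mathcal F$ and both errors satisfying Assumption 1.

**Theorem 2.** *$\mathcal F$ is identified under arbitrary dependence if and only if $\mathcal F=\{\mu+\theta N(X):\mu,\theta\in\mathbb R\}$ for an integer-valued function $N$ with $E\{N(X)\}\notin\mathbb Z$. In every other case there is a counterexample in which $\epsilon$ and $\epsilon'$ have the same distribution.*

In particular, a fully unspecified integrable $f_0$ is identified under arbitrary dependence exactly when the nondegenerate exposure takes two values. The counterexample is related to the representation of a mean-zero distribution as that of a sum of two symmetric variables (Rubin and Sellke, 1986). We additionally need both characteristic functions to be positive, and this requirement produces the lattice exception.

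## 3 Estimation and Inference

### 3.1 Inference under Arbitrary Dependence

Let $(X_j,Y_j)$, $j=1,\dots,n$, be i.i.d., and write $\mathbb E_n$ for the sample average. Throughout Section 3, $f_0(x)=v(x)^{\mathrm T}\beta_0$, where $v$ is a known $p$-vector with $p\ge 2$ and $v_1\equiv1$. We assume that $E\{v(X)v(X)^{\mathrm T}\}$ is finite and nonsingular and that $\beta_0$ lies in a known compact set $\mathcal B$. Under Assumption 2 we take $v(x)=(1,x)^{\mathrm T}$ and $\beta=(\mu,\theta)^{\mathrm T}$.

Put $R(\beta)=Y-v(X)^{\mathrm T}\beta$ and $\Omega_n=\{(1+n^{-1/2})^k:k=-n,\dots,n\}$. Define

$$A_n(\beta)=\sup_{u\ge0}\big|\mathbb E_n[1\{R(\beta)>u\}-1\{R(\beta)<-u\}]\big|,$$

$$B_n(\beta)=\max_{\omega\in\Omega_n}\operatorname{dist}\big\{\mathbb E_ne^{i\omega R(\beta)},\,[0,\infty)\big\}.$$

The first is the symmetry statistic of Butler (1969). The second measures, in the complex plane, departures from a nonnegative characteristic function. Our confidence set is

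$$\mathcal C_n(\alpha)=\{\beta\in\mathcal B:A_n(\beta)\le a_n,\ B_n(\beta)\le b_n\},$$

where

$$a_n=\sqrt{\frac{2\log(4/\alpha)}n},\qquad b_n=2\sqrt{\frac{\log\{8(2n+1)/\alpha\}}n}.$$

Let $\omega_\epsilon(\delta)=\inf\{\omega>0:\psi(\omega)\le\delta\}$, with $\inf\emptyset=\infty$. Under Assumption 1, $\omega_\epsilon(\delta)\to\infty$ as $\delta\to0$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) For every $n$, $P\{\beta_0\in\mathcal C_n(\alpha)\}\ge1-\alpha$.*

*(ii) Suppose also that Assumption 2 holds and $X$ takes values in an interval of length $K\ge1$. Let $s=\operatorname{dist}\{E(X),\mathbb Z\}$ and $\eta=s/(18K)$, and choose $M\ge1$ with $P(|\epsilon|>M)\le\eta/2$. There is an $n_0$ depending only on $(\alpha,K,s,M,\mathcal B)$ such that the following holds for $n\ge n_0$. With probability at least $1-\alpha-3e^{-n\eta^2/2}$, the set $\mathcal C_n(\alpha)$ contains $\beta_0$ and each of its points satisfies*

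$$|\theta-\theta_0|\le\max\left\{\frac{18Ma_n}s,\ \frac{2\pi}{\omega_\epsilon(\delta_n)}\right\},\qquad \delta_n=\frac{b_n+2\pi Kn^{-1/2}}s. \tag{3}$$

The bound (3) tends to zero uniformly over all dependence structures. The procedure needs no knowledge of $\psi$, $K$, $s$ or $M$. Part (i) also yields a diagnostic: rejecting the model when $\mathcal C_n(\alpha)$ is empty is a test of level $\alpha$.

The next theorem gives a lower bound that applies even when the error distribution is known.

**Theorem 4.** *Let $p_\epsilon=\int p_u\,\nu(du)$ be a symmetric mixture of positive log-concave densities $p_u$ with characteristic functions $\psi_u$. For $t>0$, put*
$$\rho(t)=\int\sum_{k\ne0}|\psi_u(2\pi k/t)|^2\,\nu(du).$$
*There are distributions $P_0,P_1$ following (1), each with $X\sim\mathrm{Bernoulli}(1/2)$ and error density $p_\epsilon$, whose effects are $0$ and $-t$ and which satisfy*
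$$\mathrm{TV}(P_0^n,P_1^n)\le2\{n\rho(t)\}^{1/2}.$$

Thus every estimator has error at least $t/2$ with probability at least $1/2-\{n\rho(t)\}^{1/2}$ under one of the two distributions. Likewise, every confidence set with coverage $1-\alpha$ under $P_1$ contains $-t$ with $P_0$-probability at least $1-\alpha-2\{n\rho(t)\}^{1/2}$.

Table 1 compares the two bounds for the largest distance between $\theta_0$ and a point of the confidence set. The entries follow by substituting the characteristic functions. For the Student distribution we use its normal scale mixture representation, which gives $\int\psi_u(\omega)^2\nu(du)=\psi(\sqrt2\,\omega)$.

**Table 1.** Worst-case accuracy for a binary exposure with $P(X=1)\in[1/4,3/4]$.

| Error | $\psi(\omega)$ for large $\omega>0$ | Attained by $\mathcal C_n(\alpha)$ | Lower bound for any valid set |
|---|---|---|---|
| Standard normal | $e^{-\omega^2/2}$ | $\{2\pi+o(1)\}/\sqrt{\log n}$ | $\{2\pi-o(1)\}/\sqrt{\log n}$ |
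| Standard logistic | $\pi\omega/\sinh(\pi\omega)$ | $\{4\pi^2+o(1)\}/\log n$ | $\{4\pi^2-o(1)\}/\log n$ |
| Student | $e^{-\{c+o(1)\}\omega}$ | $C/\log n$ | $c/\log n$ |
| Laplace | $(1+\omega^2)^{-1}$ | $C(\log n/n)^{1/4}$ | $cn^{-1/4}$ |

### 3.2 Inference at the Parametric Rate

The least favourable dependence in Theorem 4 changes with $n$. At a fixed distribution the same confidence set does much better. We take the supremum over an empty set to be zero.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $X$ is bounded, and $2E(X)\notin\mathbb Z$. For every dependence structure there is a $\kappa>0$, depending on the distribution, such that $\sup_{\beta\in\mathcal C_n(\alpha)}\|\beta-\beta_0\|=O_P(n^{-\kappa})$.*

To obtain $\kappa=1/2$ we use two conditions, stated for a general exposure.

**Condition 1.** $\beta_0$ is the only $\beta\in\mathcal B$ for which $R(\beta)$ has a nonnegative characteristic function.

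**Condition 2 (Relevance).** With $m(|\epsilon|)=E\{v(X)\mid|\epsilon|\}$, the matrix $E\{m(|\epsilon|)m(|\epsilon|)^{\mathrm T}\}$ is nonsingular.

Condition 1 follows from Assumptions 1 and 2 by Theorem 1. Condition 2 treats $|\epsilon|$ as a latent instrument. Symmetry makes it valid, because the sign of a nonzero error is a fair coin given its magnitude. It is relevant for a binary exposure when $P(X=1\mid|\epsilon|)$ is not constant.

For example, let $\epsilon$ be unbounded and let $P(X=1\mid\epsilon=e)$ tend to zero in one tail and to one in the other. Probit, logistic and threshold selection have this property. Then $P(X=1\mid|\epsilon|=u)\to1/2$, so Condition 2 holds whenever $P(X=1)\ne1/2$. Condition 2 fails under exogeneity, a case that Theorems 3 and 5 allow.

We estimate $\beta_0$ by one Gauss–Newton step on the symmetry criterion of Feuerverger and Mureika (1977). Let $\phi$ be the standard normal density.

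- Choose any measurable $\tilde\beta\in\mathcal C_n(1/n)$, or a fixed point of $\mathcal B$ if that set is empty. Put $\tilde R=R(\tilde\beta)$.
- With $\hat S(\omega)=\mathbb E_n\sin(\omega\tilde R)$, $\hat G(\omega)=\omega\,\mathbb E_n\{\cos(\omega\tilde R)v(X)\}$ and $\hat H=\int\hat G\hat G^{\mathrm T}\phi\,d\omega$, set
$$\hat\beta=\tilde\beta+\hat H^{-1}\int\hat G\hat S\phi\,d\omega,$$
or $\hat\beta=\tilde\beta$ if $\hat H$ is singular.

Define $G(\omega)=\omega E\{\cos(\omega\epsilon)v(X)\}$, $H=\int GG^{\mathrm T}\phi\,d\omega$ and $\ell(e)=H^{-1}\int G(\omega)\sin(\omega e)\phi(\omega)\,d\omega$. Let $\hat\ell$ be the version of $\ell$ computed from $\hat G$ and $\hat H$.

**Theorem 6.** *Suppose Assumption 1 and Conditions 1 and 2 hold.*

*(i) There is a constant $C$, depending on the distribution, such that for any sequence $\alpha\in[1/n,1)$, with probability at least $1-\alpha-o(1)$,*
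$$\beta_0\in\mathcal C_n(\alpha)\subset\big\{\beta:\|\beta-\beta_0\|\le C\sqrt{\log(4/\alpha)/n}\big\}.$$

*(ii) $\sqrt n(\hat\beta-\beta_0)\to N(0,\Sigma)$ in distribution, where $\Sigma=E\{\ell(\epsilon)\ell(\epsilon)^{\mathrm T}\}$. This matrix is consistently estimated by $\mathbb E_n\{\hat\ell(\tilde R)\hat\ell(\tilde R)^{\mathrm T}\}$ and is nonsingular if $\epsilon$ has no atoms.*

Theorem 6 improves on extreme quantile regression even in cases covered by the assumptions of Wang and Miao (2024). Let $\epsilon\sim N(0,1)$, and let $P(X=1\mid\epsilon)$ take two different values in $(0,1)$ on $\{\epsilon>1\}$ and $\{\epsilon\le1\}$. For $e>1$ we have $P(\epsilon>e\mid X=x)=K_xP(\epsilon>e)$ with $K_1\ne K_0$. The contrast of the upper $\tau$-quantiles therefore has bias
$$\{1+o(1)\}\log(K_1/K_0)\big/\sqrt{2\log(1/\tau)}.$$
For $\tau\to0$ with $\tau\ge1/n$, this is at least of order $(\log n)^{-1/2}$. Conditions 1 and 2 hold, so $\hat\beta$ is $\sqrt n$-consistent.

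For other exposures, Theorem 2 rules out a guarantee covering every dependence structure. We finally show that the exceptions are negligible. Let $P$ be any joint distribution of $(X,\epsilon)$, with marginals $P_X$ and $Q$. Let $\mathcal H\subset L^2(P_X\otimes Q)$ be the closed span of the products $g(x)k(e)$ of mean-zero functions. Choose such products $h_1,h_2,\dots$, bounded by one, whose span is dense in $\mathcal H$. For $\lambda\in(0,1]$ and $\xi\in[-1,1]^{\mathbb N}$, put
$$P_\xi=(1-\lambda)P+\lambda\Big(1+\sum_{j\ge1}2^{-j}\xi_jh_j\Big)P_X\otimes Q.$$
This distribution has the same marginals as $P$ and is within $\lambda$ of it in total variation.

**Theorem 7.** *Suppose $Q$ satisfies Assumption 1 and has support $\mathbb R$, and let the $\xi_j$ be i.i.d. uniform on $[-1,1]$. For every $P$ and $\lambda$, with probability one, Conditions 1 and 2 hold when $(X,\epsilon)\sim P_\xi$.*

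## 4 Discussion

For a binary exposure in an additive equation, a positive characteristic function of the error can replace all assumptions on the endogeneity. This assumption is not nested with those of Wang and Miao (2024). Their method allows skewed errors and a nonparametric effect of a continuous exposure. Ours allows heavy tails and arbitrary selection, and gives finite-sample coverage.

Symmetry is a substantive assumption and depends on the scale of the outcome. It is easiest to defend when differencing produces it, as in Examples 2 and 3.

We report no numerical experiments. The thresholds $a_n$ and $b_n$ are conservative, and computing $\mathcal C_n(\alpha)$ requires a nonconvex search, which is two-dimensional for a binary exposure. We do not claim that $\hat\beta$ is semiparametrically efficient, and a logarithmic gap remains in the Laplace row of Table 1.

# Appendix

## A Proofs

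Write $V=v(X)$ and $T_L(y)=\max\{-L,\min(y,L)\}$. If $k$ is odd and locally absolutely continuous, then
$$k(y)=\int_0^\infty k'(u)[1\{y>u\}-1\{y<-u\}]\,du.$$
Consequently,
$$|\mathbb E_nk\{R(\beta)\}|\le A_n(\beta)\int_0^\infty|k'(u)|\,du. \tag{4}$$

### A.1 Proof of Proposition 1

We use a special case of an observation of Simons (1977).

**Lemma 1.** *If $U$ and $U+D$ are symmetric and $E|D|<\infty$, then $E(D)=0$.*

*Proof.* The variable $T_L(U+D)-T_L(U)$ has mean zero, is bounded by $|D|$ in absolute value, and tends to $D$ as $L\to\infty$. Apply dominated convergence. ∎

Since $R=\epsilon+tX-(\mu-\mu_0)$, Lemma 1 gives $\mu-\mu_0=tE(X)$. If $t\neq0$, then $R/t=\epsilon/t+X-E(X)$. Equation (2) follows from $e^{2\pi ikX}=1$. ∎

### A.2 Proof of Theorem 1

A variable with a nonnegative characteristic function is symmetric, so Proposition 1 applies in both cases. Suppose $t\ne0$ and take $k=1$ in (2), noting that $\psi(2\pi/t)>0$. The left side is nonnegative only if $E(X)\in\mathbb Z$, and it is real only if $2E(X)\in\mathbb Z$. Hence $t=0$, and then $\mu=\mu_0$. ∎

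### A.3 Proof of Proposition 2

Let $P(X=1\mid\epsilon=e)=q+h(e)$, where $h(e)=1\{|e|\le1\}\sum_{l=0}^Jc_le^{2l}$. For $j=0,\dots,J$, put
$$g_{j,t}(e)=\big[\{e+(1-q)t\}^{2j+1}-(e-qt)^{2j+1}\big]/t.$$
Then
$$E\big[\{\epsilon+t(X-q)\}^{2j+1}\big]=r_j(t)+tE\{h(\epsilon)g_{j,t}(\epsilon)\},$$
where $r_j(t)$ is the value at $h=0$. In that case $X$ is independent of $\epsilon$, so binomial expansion gives $r_0=0$ and $r_j(t)=O(t^3)$.

Consider the equations $E(hg_{j,t})=-r_j(t)/t$, which are linear in $(c_0,\dots,c_J)$. As $t\to0$, $g_{j,t}(e)\to(2j+1)e^{2j}$, so their matrix tends to a row-scaled, invertible Gram matrix. For small $t$ they have a solution of size $O(t^2)$, and $q+h$ is bounded away from zero and one. The equation for $j=0$ reads $E\{h(\epsilon)\}=0$, so $P(X=1)=q$. ∎

### A.4 Proof of Theorem 2

Sufficiency is Theorem 1 with exposure $N(X)$. Necessity rests on the following lemma.

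**Lemma 2.** *Let $D$ be integrable and nondegenerate with mean zero. Suppose $D$ is not of the form $h\{N-E(N)\}$ with $h\ne0$, $N$ integer-valued and $E(N)\notin\mathbb Z$. Then $D$ can be coupled with an error $\epsilon$ satisfying Assumption 1 so that $\epsilon+D$ and $\epsilon$ have the same distribution.*

*Proof.* **Step 1: two-point distributions.** For $a,b>0$, let $F_{a,b}$ be the mean-zero distribution on $\{-a,b\}$. Take $U,U'$ independent and uniform on $[0,a+b)$, and set
$$D=b\,1\{U<a\}-a\,1\{U\ge a\},\qquad\epsilon=U-U'. \tag{5}$$
Then $D\sim F_{a,b}$. Also $U+D$ equals $U+b$ modulo $a+b$, so it is uniform and independent of $U'$. Hence $\epsilon+D$ and $\epsilon$ have the same distribution. Their characteristic function $\psi_{a,b}(\omega)=|Ee^{i\omega U}|^2$ is nonnegative, and it vanishes only if $\omega(a+b)\in2\pi\mathbb Z$.

**Step 2: mixing.** Let $F$ be the distribution of a general $D$. As in the Skorokhod embedding,
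$$F=F(\{0\})\delta_0+\int F_{a,b}\,\Lambda(da,db),\qquad \Lambda(da,db)=\frac{(a+b)F(-da)F(db)}{E\max(D,0)}\quad(a,b>0),$$
where $\delta_0$ is the point mass at zero. This is checked by integrating the weights $a/(a+b)$ and $b/(a+b)$. Mix the couplings (5) accordingly, with $\epsilon=0$ when $D=0$. Then $\epsilon$ and $\epsilon+D$ have the common characteristic function
$$\psi_1=F(\{0\})+\int\psi_{a,b}\,d\Lambda\ge0.$$
If $\psi_1$ has no zero, we are done.

**Step 3: removing zeros.** Suppose $\psi_1(\omega)=0$. Then $\omega\neq0$, $F(\{0\})=0$, and $e^{i\omega b}=e^{-i\omega a}$ for $\Lambda$-almost every $(a,b)$. Because $\Lambda$ is equivalent to a product measure, $e^{i\omega D}$ is almost surely constant. Thus $D=(2\pi/\omega)\{N-E(N)\}$ for an integer-valued $N$. The hypothesis forces $E(N)\in\mathbb Z$. Therefore every zero $\omega$ of $\psi_1$ satisfies $\omega D\in2\pi\mathbb Z$ almost surely.

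In this case $D$ has atoms $-a<0<b$ with $a/b$ rational, and $\Lambda$ has an atom at $(a,b)$. Let $g>0$ generate the group $a\mathbb Z+b\mathbb Z$. On half of that atom, replace $U,U'$ in (5) by independent uniform variables on $\{0,g,\dots,a+b-g\}$. Again $D\sim F_{a,b}$, and $\epsilon+D$ has the distribution of $\epsilon$.

The characteristic function of the new component is nonnegative. It equals one at every zero $\omega$ of $\psi_1$, since $\omega g\in2\pi\mathbb Z$. The remaining components contribute at least $\psi_1/2$. The resulting characteristic function is therefore positive everywhere. ∎

Suppose some nonconstant $f\in\mathcal F$ is such that $D=f(X)-Ef(X)$ satisfies the hypothesis of Lemma 2. Take the coupling in the lemma and draw $X$ from its conditional distribution given $D$. Then
$$Y=0+\epsilon=-D+(\epsilon+D)$$
is the required counterexample.

Otherwise, every nonconstant element of $\mathcal F$ is an affine function of an integer-valued variable with a non-integer mean. It remains to show that $\dim\mathcal F=2$. If not, there are integer-valued $N_1,N_2\in\mathcal F$ with $1,N_1,N_2$ linearly independent. The vector $(N_1,N_2)$ then has three affinely independent atoms. The corresponding values of $N_1+\sqrt2N_2$ have two differences with an irrational ratio. This element of $\mathcal F$ is not an affine function of an integer-valued variable, a contradiction. ∎

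### A.5 Proof of Theorem 3

**Part (i).** Given $|\epsilon_1|,\dots,|\epsilon_n|$, the signs of the nonzero errors are independent fair coins. After ordering by decreasing magnitude, $nA_n(\beta_0)$ is at most their largest absolute partial sum. The maximal form of Hoeffding's inequality gives
$$P\{A_n(\beta_0)>a_n\}\le2e^{-na_n^2/2}=\alpha/2.$$
Hoeffding's inequality for the real and imaginary parts gives
$$P\Big\{\max_{\omega\in\Omega_n}|\mathbb E_ne^{i\omega\epsilon}-\psi(\omega)|>b_n\Big\}\le4(2n+1)e^{-nb_n^2/4}=\alpha/2.$$
Outside these two events, $\beta_0\in\mathcal C_n(\alpha)$.

**Part (ii).** Work outside those events, and suppose also that
$$\mathbb E_n1\{|\epsilon|>M\}\le\eta,\qquad|\mathbb E_nX-E(X)|\le\eta K.$$
By Hoeffding's inequality these further requirements fail with probability at most $3e^{-n\eta^2/2}$.

Choose $n_0$ so that, for $n\ge n_0$, we have $2a_n\le\eta$, and $2\pi/|t|$ lies between the extreme points of $\Omega_n$ whenever $18Ma_n/s<|t|\le\operatorname{diam}\mathcal B$. This is possible because $(1+n^{-1/2})^n\ge2^{\sqrt n}$.

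Take $\beta=(\mu,\theta)^{\mathrm T}\in\mathcal C_n(\alpha)$ and put $t=\theta_0-\theta$. We may assume $|t|>18Ma_n/s$, that is, $Ma_n<\eta K|t|$. Let
$$D_j=tX_j-(\mu-\mu_0),\qquad\bar D=\mathbb E_nD,\qquad\Delta=\max_j|D_j|.$$
Then $R_j(\beta)=\epsilon_j+D_j$ and $\Delta\le K|t|+|\bar D|$.

We first locate the intercept. With $L=M+\Delta$, we have $T_L(\epsilon_j+D_j)-T_L(\epsilon_j)=\lambda_jD_j$, where $\lambda_j\in[0,1]$ and $\lambda_j=1$ if $|\epsilon_j|\le M$. Applying (4) to $T_L$ at $\beta$ and at $\beta_0$ gives
$$|\bar D|\le2a_n(M+\Delta)+\eta\Delta\le4\eta K|t|+2\eta|\bar D|.$$
Since $\eta\le1/36$, it follows that $|\bar D|\le8\eta K|t|$ and $\Delta\le2K|t|$. Hence
$$|(\mu-\mu_0)/t-E(X)|\le9\eta K=s/2,$$
so $(\mu-\mu_0)/t$ is at distance at least $s/2$ from $\mathbb Z$.

Next let $\omega^*=2\pi/|t|$. For every $j$, $e^{i\omega^*D_j}$ equals the same number $z=e^{-i\omega^*(\mu-\mu_0)}$. Its argument is at distance at least $\pi s$ from $2\pi\mathbb Z$, so
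$$\operatorname{dist}\{z,[0,\infty)\}\ge\sin(\pi s)\ge2s.$$
Let $\omega$ be the largest point of $\Omega_n$ not exceeding $\omega^*$. Then $|e^{i\omega D_j}-z|\le n^{-1/2}\omega^*\Delta\le4\pi Kn^{-1/2}$, and therefore
$$|\mathbb E_ne^{i\omega R(\beta)}-z\psi(\omega)|\le b_n+4\pi Kn^{-1/2}.$$
As $B_n(\beta)\le b_n$, we obtain $2s\psi(\omega)\le2b_n+4\pi Kn^{-1/2}$, or $\psi(\omega)\le\delta_n$. Thus $2\pi/|t|\ge\omega\ge\omega_\epsilon(\delta_n)$, which proves (3). ∎

### A.6 Proof of Theorem 4

First consider one positive log-concave density $p_u$. For $r\in[0,t)$, define the wrapped densities
$$w_0(r)=\sum_{k\in\mathbb Z}p_u(r+kt),\qquad w_1(r)=\sum_{k\in\mathbb Z}p_u(r+kt-t/2).$$
Given $r$, let $N_0$ and $N_1$ have probability mass functions $p_u(r+kt)/w_0(r)$ and $p_u(r+kt-t/2)/w_1(r)$ on $\mathbb Z$.

By log-concavity, $p_u(y-t/2)/p_u(y)$ is nondecreasing in $y$. Hence $N_0$, $N_1$ and $N_0+1$ are increasing in likelihood ratio order, and so in stochastic order. Generating $N_0$ and $N_1$ by applying their quantile functions to one uniform variable gives $N_0\le N_1\le N_0+1$. Set
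$$X=N_1-N_0\in\{0,1\},\qquad Y=r+tN_0.$$

Under $P_j$, draw $u\sim\nu$, then $r\sim w_j$, and then $(X,Y)$ as above. Under $P_0$, $Y$ has density $p_\epsilon$. Under $P_1$, $Y+tX-t/2$ has density $p_\epsilon$. Thus (1) holds with $(\mu_0,\theta_0)=(0,0)$ and $(t/2,-t)$, respectively.

Finally, under both distributions, replace $(X,Y)$ by $(1-X,-Y)$ with probability one half. This reverses the sign of each error and so preserves its density. It also makes $X$ exactly Bernoulli$(1/2)$.

Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. By Parseval's identity,
$$d_H^2(w_0,1/t)\le t\int_0^t(w_0-1/t)^2\,dr=\sum_{k\ne0}|\psi_u(2\pi k/t)|^2.$$
The same bound holds for $w_1$, which is a rotation of $w_0$. Both models use the same conditional distribution of $(X,Y)$ given $(u,r)$. The triangle and data-processing inequalities therefore give $d_H^2(P_0,P_1)\le4\rho(t)$. The result follows from
$$\mathrm{TV}(P_0^n,P_1^n)\le d_H(P_0^n,P_1^n)\le\sqrt n\,d_H(P_0,P_1).\qquad∎$$

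### A.7 Proof of Theorem 5

Let $k_u(y)=e^{-(y-u)^2}-e^{-(y+u)^2}$ and
$$F(\beta)=\int[Ek_u\{R(\beta)\}]^2\phi(u)\,du.$$
The entire function $e^{-z^2}$ is bounded on horizontal strips and $X$ is bounded, so $F$ is real analytic on $\mathbb R^2$. Gaussian convolution is injective, so $F(\beta)=0$ exactly when $R(\beta)$ is symmetric. By Theorem 1, the only zero is $\beta_0$.

The Łojasiewicz inequality states that, on a compact set, the absolute value of a real analytic function is at least a positive constant times a positive power of the distance to its zero set (Bierstone and Milman, 1988, Section 6). Hence, for some $C,\kappa>0$,
$$\|\beta-\beta_0\|\le CF(\beta)^\kappa\qquad(\beta\in\mathcal B).$$

Let $A$ be the population version of $A_n$. Half-planes form a Vapnik–Chervonenkis class, so $\sup_\beta|A_n(\beta)-A(\beta)|=O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Sections 2.5–2.6). Each $k_u$ is odd with total variation at most four, so the population version of (4) gives $F\le16A^2$. Thus $\sup_{\beta\in\mathcal C_n(\alpha)}F(\beta)=O_P(n^{-1})$, and the result follows. ∎

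### A.8 Proof of Theorem 6

**Step 1: consistency.** Let $\beta^*\in\mathcal B\setminus\{\beta_0\}$. By Condition 1 and conjugate symmetry, there is an $\omega^*>0$ with $Ee^{i\omega^*R(\beta^*)}\notin[0,\infty)$. By continuity, the distance of $Ee^{i\omega R(\beta)}$ from $[0,\infty)$ is bounded away from zero on a compact product neighbourhood of $(\omega^*,\beta^*)$.

The uniform law of large numbers holds on that neighbourhood. For large $n$, its frequency interval meets $\Omega_n$. Since $b_n\to0$ at level $\alpha=1/n$, a neighbourhood of $\beta^*$ misses $\mathcal C_n(1/n)$ with probability tending to one. Compactness gives
$$\sup_{\beta\in\mathcal C_n(1/n)}\|\beta-\beta_0\|=o_P(1).$$
Moreover, $\mathcal C_n(\alpha)\subset\mathcal C_n(1/n)$ for $\alpha\ge1/n$.

**Step 2: part (i).** Approximate each component of $m(|\epsilon|)$ in mean square by an even, smooth, compactly supported function of $\epsilon$. Let $k$ be the vector of their odd antiderivatives. By Condition 2, the approximation can be chosen so that
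$$\Gamma=E\{k'(\epsilon)V^{\mathrm T}\}=E\{k'(\epsilon)m(|\epsilon|)^{\mathrm T}\}$$
is invertible. On the event $\beta_0\in\mathcal C_n(\alpha)$, Taylor's formula and (4) give, for every $\beta\in\mathcal C_n(\alpha)$,
$$\|\mathbb E_n\{k'(\epsilon)V^{\mathrm T}\}(\beta-\beta_0)\|\le Ca_n+C\|\beta-\beta_0\|^2\,\mathbb E_n\|V\|^2.$$
The matrix on the left converges to $\Gamma$. By Step 1, the quadratic term can be absorbed with probability tending to one. Together with Theorem 3(i), this proves (i). In particular, $\delta=\tilde\beta-\beta_0$ satisfies $\|\delta\|^2=O_P(\log n/n)$.

**Step 3: part (ii).** If $a^{\mathrm T}Ha=0$, then $E\{\cos(\omega\epsilon)a^{\mathrm T}m(|\epsilon|)\}=0$ for all $\omega$. The symmetric signed measure $a^{\mathrm T}m(|e|)P(\epsilon\in de)$ then has zero Fourier transform, so $a=0$ by Condition 2. Hence $H$ is nonsingular.

Let $S_n(\omega)=\mathbb E_n\sin(\omega\epsilon)$. It has mean zero and variance at most $1/n$, so $\|S_n\|_{L^2(\phi)}=O_P(n^{-1/2})$. Replacing $\tilde R$ by $\epsilon$ changes $\hat G(\omega)$ by at most $\omega^2\|\delta\|\mathbb E_n\|V\|^2$. The resulting average has mean $G(\omega)$ and mean squared error at most $\omega^2E\|V\|^2/n$. Hence $\|\hat G-G\|_{L^2(\phi)}=o_P(1)$ and $\hat H\to H$ in probability.

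Since $\epsilon=\tilde R+V^{\mathrm T}\delta$,
$$|S_n(\omega)-\hat S(\omega)-\hat G(\omega)^{\mathrm T}\delta|\le\tfrac12\omega^2\|\delta\|^2\,\mathbb E_n\|V\|^2.$$
Substituting into the definition of $\hat\beta$ gives
$$\hat\beta-\beta_0=\hat H^{-1}\int\hat GS_n\phi\,d\omega+O_P(\|\delta\|^2)=\mathbb E_n\ell(\epsilon)+o_P(n^{-1/2}).$$
The function $\ell$ is bounded and odd, so the central limit theorem applies. It is also Lipschitz, and $\sup_e\|\hat\ell(e)-\ell(e)\|=o_P(1)$. This proves consistency of the variance estimator.

Finally, suppose $\epsilon$ has no atoms and $a^{\mathrm T}\Sigma a=0$. Then $a^{\mathrm T}\ell$ vanishes on the support of $\epsilon$. That support has no isolated points, so $a^{\mathrm T}\ell'$ vanishes there too. Since $E\{\ell'(\epsilon)V^{\mathrm T}\}=H^{-1}H$ is the identity, $a=0$. ∎

### A.9 Proof of Theorem 7

Write $E_\xi$ for expectation under $P_\xi$.

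**Condition 1.** We show that, for almost every $\xi$, there is no $\delta\ne0$ for which $\epsilon+V^{\mathrm T}\delta$ is symmetric. If $V^{\mathrm T}\delta$ is constant, the constant is nonzero, and Lemma 1 excludes symmetry. Suppose it is nonconstant.

Fix linearly independent, odd, smooth, compactly supported functions $k_1,\dots,k_{p+1}$, and put
$$L_{lj}(\delta)=\iint k_l\{e+v(x)^{\mathrm T}\delta\}\,h_j(x,e)\,P_X(dx)\,Q(de).$$
We claim that the matrix $\{L_{lj}(\delta)\}$ has rank $p+1$. Otherwise, for some nonzero combination $k$ of the $k_l$, the function $k\{e+v(x)^{\mathrm T}\delta\}$ is orthogonal to $\mathcal H$. It is then, almost everywhere, a function of $x$ plus a function of $e$.

By Fubini's theorem there are $d\ne d'$ such that $k(e+d)-k(e+d')$ is $Q$-almost everywhere constant. By continuity and full support it is constant everywhere, and by compact support the constant is zero. Thus $k$ is periodic and compactly supported, so $k=0$. This contradiction proves the claim.

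For each set $J$ of $p+1$ column indices, consider the open set of $\delta$ on which the corresponding submatrix is invertible. Fix $\xi_j$ for $j\notin J$. Symmetry requires
$$E_\xi k_l(\epsilon+V^{\mathrm T}\delta)=0\qquad(l=1,\dots,p+1).$$
These equations are affine in $\xi_J$ and determine it as a locally Lipschitz function of $\delta$. The image of an open subset of $\mathbb R^p$ under a locally Lipschitz map into $\mathbb R^{p+1}$ has Lebesgue measure zero. The exceptional set of $\xi$ is measurable, being the projection of a $\sigma$-compact set. Fubini's theorem and a countable union over $J$ show that it has probability zero.

**Condition 2.** Choose bounded, even, mean-zero functions $g_2,\dots,g_p$ that are linearly independent in $L^2(Q)$. Let $M(\xi)$ be the matrix with entries $\operatorname{cov}_\xi\{g_l(\epsilon),v_r(X)\}$ for $l,r=2,\dots,p$. It has the form
$$M(\xi)=M_0+\lambda\sum_{j\ge1}2^{-j}\xi_jM_j.$$
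The products $g_l(e)\{v_r(x)-Ev_r(X)\}$ are linearly independent elements of $\mathcal H$, and $M_j$ records their inner products with $h_j$. Hence finitely many $M_j$ span all $(p-1)\times(p-1)$ matrices. With the other coordinates fixed, $\det M(\xi)$ is a nonzero polynomial in the corresponding $\xi_j$. It is therefore almost surely nonzero.

If $a^{\mathrm T}m(|\epsilon|)=0$ almost surely, then $M(\xi)(a_2,\dots,a_p)^{\mathrm T}=0$. Thus $a_2=\dots=a_p=0$, and then $a_1=0$. This is Condition 2. ∎
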